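\documentclass{article}
\usepackage{times,amsmath,amsfonts,amssymb,cite,enumerate}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ind}{{\mathbb I}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\fg}{{\mathfrak g}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\brk}{{${}$\\}}
\newcommand{\pf}{\noindent Proof: }

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Symmetry and storage capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that multilayer networks have a sharp storage capacity. Consider any class of classifiers on $\R^d$ that is closed under invertible linear changes of the input, such as a network of arbitrary width, depth and activation whose first layer is unconstrained. Present Gaussian inputs with random labels until the class can no longer fit them, and let $\mu$ be the mean number presented. The probability of a perfect fit falls from near one to near zero in a window of relative width $O(\log d/\sqrt d)$ when $d\le\mu<d^2$, and $O(\sqrt{\log\mu/d})$ when $\mu\ge d^2$. The second bound is optimal for such classes. Thus the threshold is sharp whenever $\log\mu=o(d)$, and this condition cannot be relaxed. The result extends to tree-like architectures, smooth non-Gaussian inputs, and labels that depend on the inputs.
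\end{abstract}

\section{Introduction}

This note shows that a neural network loses the ability to memorize random data abruptly. The proof uses a single fact about the network: its first layer can absorb any invertible linear map.

Suppose we draw Gaussian points in $\R^d$ one at a time, label each by tossing a coin, and stop at the first index $N$ for which no classifier in a class $\cF$ fits the sample. For halfspaces, Cover's counting formula gives $N=2d\pm O(\sqrt d)$ \cite{cover}. Almost every dataset somewhat smaller than $2d$ can be stored, and almost none that is somewhat larger. It therefore makes sense to speak of \emph{the} capacity of a neuron. Does it make sense to speak of the capacity of a network?

Statistical physics has long proceeded as though it does, predicting critical loads for networks with hidden layers by the replica method \cite{gardner,barkai,engel,monasson}. A proof faces two difficulties. There is no counting formula, and the set of weights that fit a sample is not convex. Moreover, the statement is false for general classes. If one rare kind of example cannot be fitted then $N$ is a waiting time, whose fluctuations are as large as its mean.

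We show that symmetry rules out such behavior. Theorem~\ref{t:main} states that if $\cF$ is closed under invertible linear maps then $N$ has exponential tails around its mean $\mu$, on the scale
\begin{equation}
\label{e:sigma}
\sigma(\mu):=
\begin{cases}
\sqrt\mu+\mu\log(2\mu)/\sqrt d & \text{if }\mu<d^2,\\[2pt]
\mu\sqrt{\log(2\mu)/d} & \text{if }\mu\ge d^2.
\end{cases}
\end{equation}
The constants do not depend on the class. In particular, networks with the usual activations have a sharp threshold as long as their size is subexponential in $d$, see Corollary~\ref{t:nets}. Their width and depth may be far larger than the input dimension. Theorem~\ref{t:lower} shows that the second line of \eqref{e:sigma} cannot be improved, and that sharpness can fail once $\mu$ is exponential in $d$.

The idea is as follows. Fluctuations of $N$ can be attributed to groups of examples. Large groups contribute little, because the total influence of all examples is bounded. A small group can be carried to any other position by a linear map. Moving the group is therefore equivalent to holding it still and distorting the distribution of all the \emph{other} examples. In high dimension the distortion is slight, and its effect is controlled by the same bound on total influence. So small groups contribute little as well.

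\medskip\noindent
\textbf{Related work.}
Published threshold theorems mostly concern single-layer or convex models. These include the spherical perceptron with nonnegative margin \cite{shcherbina}, random convex cones \cite{amelunxen}, separability under logistic labels \cite{candes} and, recently, linear associative memories \cite{barnfield}. Closest to this paper are results for the Ising perceptron that establish sharpness without locating the threshold \cite{talagrand99,xu,nakajima}. They analyze how one additional constraint cuts down the set of admissible weight vectors, whereas we never examine the weights. For multilayer networks there are constructions bounding capacity from below \cite{baum,vershynin} and VC bounds from above \cite{anthony}. These leave gaps of constant or logarithmic factors, and so do not imply sharpness.

That symmetry and the absence of local obstructions produce sharp thresholds is the theme of \cite{friedgutkalai,friedgut}. Here the symmetry group is continuous and does not preserve the data distribution. We differentiate its action under the integral, as one derives a Ward identity in physics. The use of hypercontractivity to gain a logarithm from rare influences goes back to \cite{kkl,talagrand94}.

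\section{Capacity}
\label{s:capacity}

An input $x=(x^1,\dots,x^k)$ consists of $k$ receptive fields $x^j\in\R^d$. The fully connected case is $k=1$. An example is a pair $z=(x,y)$ whose label $y$ lies in a finite set.

\begin{defn}
A \textbf{hereditary family} $\cH$ is a set of finite sequences of examples that contains the empty sequence and is closed under reordering and deleting entries. Given i.i.d.\ examples $z_1,z_2,\dots$ with law $P$, write $Z_n=(z_1,\dots,z_n)$. The \textbf{failure time} and \textbf{capacity} of $\cH$ are
\[
N:=\min\{n: Z_n\notin\cH\}\qquad\text{and}\qquad \mu:=\E N.
\]
\end{defn}

The main example is the family of samples that some member of a class $\cF$ fits perfectly. We assume that the members of $\cH$ of each length form an analytic set. This holds for Borel-parametrized classes and makes every integral below well defined.

Heredity implies that $N>n$ exactly when $Z_n\in\cH$. Splitting a sample in two gives
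\begin{equation}
\label{e:submult}
\Pr[N>a+b]\le\Pr[N>a]\cdot\Pr[N>b].
\end{equation}

\subsection{Symmetry}

Let $\fg$ be the space of block-diagonal matrices with $k$ blocks of size $d\times d$, with Frobenius norm $|\cdot|$, and let $G$ be the group of its invertible elements. It acts on examples by $A(x,y)=(Ax,y)$, and on sequences entry by entry.

\begin{defn}
A hereditary family is \textbf{invariant} if $A\cH=\cH$ for every $A\in G$.
\end{defn}

The samples fitted by a class of the form
\begin{equation}
\label{e:net}
\cF=\big\{x\mapsto g(W_1x^1,\dots,W_kx^k)\;:\;W_1,\dots,W_k\in\R^{h\times d},\ g\in\cG\big\}
\end{equation}
form an invariant family, whatever the width $h$ and the set of functions $\cG$. Biases, activations and all later layers are part of $\cG$. Taking $k>1$ gives the tree-like committee and parity machines.

\subsection{Data}

\begin{defn}
\label{d:regular}
Let $K\ge1$. The law $P$ is \textbf{$K$-regular} if each label $y$ has probability at least $1/K$, and the conditional law $P_y$ of the input has a density $e^{-V_y}$ such that
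\begin{enumerate}[(i)]
\item $V_y$ is $C^2$ and $\|\nabla^2V_y\|_{\rm op}\le K$;
\item the mean of $P_y$ has squared norm at most $K$;
\item $P_y$ satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le2K\,\E|\nabla f|^2$.
\end{enumerate}
\end{defn}

Standard Gaussian inputs with independent fair labels are $2$-regular. Condition (iii) holds whenever $\nabla^2V_y\succeq I/K$ \cite{bgl}. The definition therefore also covers Gaussian inputs labeled by a logistic model of bounded norm, and mixtures of standard Gaussians with bounded means, one for each label. Applying a fixed $A\in G$ to the data does not change the law of $N$, so for $k=1$ the Gaussian inputs may have any nonsingular covariance.

From now on $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

\section{Concentration of measure}
\label{s:tools}

We recall two standard tools. The first is due to Hoeffding, see also Efron and Stein \cite{hoeffding,efron}. Write $\E_i$ for integration over $z_i$ alone, and $\|\cdot\|$ for the $L^2$ norm.

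\begin{thm}[orthogonal decomposition]\label{t:hoeffding}\brk
For a square-integrable function $u(z_1,\dots,z_m)$ of independent variables and $J\subset\{1,\dots,m\}$, let
\[
u_J:=\sum_{I\subset J}(-1)^{|J\setminus I|}\,\E[u\,|\,z_I].
\]
The maps $u\mapsto u_J$ are mutually orthogonal projections that sum to the identity, and $u-\E_iu=\sum_{J\ni i}u_J$.
\end{thm}

Part (a) of the next theorem can be found in \cite{bgl}. Part (b) is due to Aida and Stroock \cite{aida}, and part (c) to Gross \cite{gross}.

\begin{thm}[consequences of the log-Sobolev inequality]\label{t:lsi}\brk
Let $\nu$ be a finite product of laws satisfying conditions (i) and (iii) of Definition~\ref{d:regular}.
\begin{enumerate}[(a)]
\item $\Var f\le K\,\E|\nabla f|^2$. If $f$ is $1$-Lipschitz then $\nu\{|f-\E f|\ge r\}\le2e^{-r^2/2K}$.
\item $\|f-\E f\|_p\le C\sqrt p\,\big\||\nabla f|\big\|_p$ for integrable, locally Lipschitz $f$ and $p\ge2$.
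\item If $\cL\ge0$ is the self-adjoint operator with quadratic form $\E|\nabla f|^2$, then $\|e^{-t\cL}f\|_2\le\|f\|_{1+e^{-2t/K}}$ for $t\ge0$.
\end{enumerate}
\end{thm}

Two quantities describe how $G$ acts on the data. The first is the block-diagonal part $Q(z)\in\fg$ of the matrix $\nabla V_y(x)\,x^\top-I$, so that
\[
\langle Q(z),\xi\rangle=\langle\nabla V_y(x),\xi x\rangle-\tr\xi\qquad\text{for }\xi\in\fg.
\]
For the second, given $\ell\le d$ examples, let $X^j$ be the $d\times\ell$ matrix whose columns are their $j$th receptive fields. Let $s(z_1,\dots,z_\ell)$ be the least singular value occurring in $X^1,\dots,X^k$. It is a $1$-Lipschitz function of the inputs. Put $\rho:=\frac18\sqrt{d/K}$.

\begin{prop}[estimates for regular data]\label{t:data}\brk
Let $P$ be $K$-regular.
\begin{enumerate}[(a)]
\item $\E Q=0$, and $\|\langle Q,\xi\rangle\|_p\le Cp$ for $\xi\in\fg$ with $|\xi|=1$ and $p\ge2$.
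\item There is $c_0=c_0(K)\in(0,1)$ such that, if $1\le\ell\le c_0d$ and $\log k\le c_0d$, then
\[
\Pr[s(z_1,\dots,z_\ell)<2\rho]\le Ce^{-c_0d}.
\]
\end{enumerate}
\end{prop}

\pf
Condition on the labels, and write $V$ for $V_y$. All moments are finite and $\nabla V$ grows at most linearly, so integration by parts gives
\[
\E\nabla V=0,\qquad\E[\nabla V x^\top]=I,\qquad\E[\nabla V\nabla V^\top]=\E\nabla^2V\preceq KI.
\]
Theorem~\ref{t:lsi}(a) gives $\operatorname{Cov}(x)\preceq KI$, and hence $\E[xx^\top]\preceq2KI$.

(a) The second identity gives $\E Q=0$. The gradient of $\langle Q,\xi\rangle$ has norm at most $K|\xi x|+|\xi^\top\nabla V|$. Both summands are $K$-Lipschitz and have second moment at most $C$. By Theorem~\ref{t:lsi}(b) their $L^p$ norms are at most $C\sqrt p$. Now apply Theorem~\ref{t:lsi}(b) to $\langle Q,\xi\rangle$.

(b) We may assume that $d$ is large in terms of $K$. For each field,
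\[
d=\E\langle x^j-\E x^j,\nabla_jV\rangle\le\sqrt{Kd\cdot\tr\operatorname{Cov}(x^j)},
\]
so $d/K\le\tr\operatorname{Cov}(x^j)\le Kd$. For a unit vector $v\in\R^\ell$ it follows that $d/K\le\E|X^jv|^2\le Kd+K\ell\le2Kd$. Since $|X^jv|$ is $1$-Lipschitz, Theorem~\ref{t:lsi}(a) shows that
\[
\tfrac12\sqrt{d/K}\le|X^jv|\le2\sqrt{Kd}
\]
except with probability $2e^{-cd}$. Suppose this holds for all $j$ and all $v$ in a $\frac1{16K}$-net of the sphere, chosen with at most $(48K)^\ell$ points. Then $\|X^j\|_{\rm op}\le4\sqrt{Kd}$, and so $s\ge\frac12\sqrt{d/K}-\frac{4\sqrt{Kd}}{16K}=2\rho$. The failure probability is at most $2k(48K)^\ell e^{-cd}$, which proves the claim for small $c_0$.
$\blacksquare$

\section{Thresholds}
\label{s:thresholds}

Fix an invariant hereditary family $\cH$ and a $K$-regular law $P$, and assume $\log k\le c_0d$. The last condition is automatic when $k=1$.

We study one window of sample sizes at a time. Let $1\le a<b\le m$ be integers with $m\ge3$, and put $w:=b-a$ and $\pi:=\Pr[a\le N<b]$.

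\begin{defn}
The \textbf{survival fraction} of the window is
\[
S(z_1,\dots,z_m):=\frac1w\sum_{n=a}^{b-1}\ind[Z_n\in\cH].
\]
\end{defn}

It equals $0$ when $N\le a$ and $1$ when $N\ge b$. Therefore
\begin{equation}
\label{e:varS}
\Pr[N\le a]\cdot\Pr[N\ge b]\le\Var S,
\end{equation}
and our task is to bound the variance.

\subsection{Influence}

A sample fails only once. This limits the effect of any one example, whether or not the family is invariant.

\begin{prop}[influence of an example]\label{t:influence}\brk
For each $i\le m$ there is a function $\Delta_i$ with values in $[0,1]$ such that $S+\Delta_i$ does not depend on $z_i$, and $\Lambda_i:=w\,\E_i\Delta_i$ satisfies
\[
\E\Lambda_i^r\le3\pi\qquad\text{for }1\le r\le2.
\]
\end{prop}

\pf
Let $Z_n^i$ be $Z_n$ with $z_i$ deleted, so that $Z_n^i=Z_n$ for $n<i$. Set
\[
\Delta_i:=\frac1w\sum_{n=a}^{b-1}\ind[Z_n^i\in\cH,\ Z_n\notin\cH].
\]
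By heredity $S+\Delta_i=\frac1w\sum_n\ind[Z_n^i\in\cH]$, which does not involve $z_i$.

Let $\kappa(Z):=\ind[Z\in\cH]\cdot P\{z:(Z,z)\notin\cH\}$. Since order is immaterial, $\Lambda_i$ is the sum of $\kappa(Z_n^i)$ over $\max(a,i)\le n<b$. For these $n$, the sample $Z_n^i$ consists of the first $n-1$ terms of the i.i.d.\ sequence $(z_j)_{j\ne i}$. Hence $\Lambda_i$ is stochastically dominated by
\[
\Lambda:=\sum_{n=a}^{b-1}\kappa(Z_{n-1})=\sum_{n=a}^{b-1}\Pr[N=n\,|\,Z_{n-1}].
\]
We have $\E\Lambda=\pi$. Expanding the square and conditioning on the earlier index gives
\[
\E\Lambda^2\le2\sum_{n=a}^{b-1}\E\Big[\kappa(Z_{n-1})\cdot\Pr[n\le N<b\,|\,Z_{n-1}]\Big]\le2\pi.
\]
Finally, $\Lambda^r\le\Lambda+\Lambda^2$.
$\blacksquare$

\subsection{Invariance}

The function $S$ is constant along orbits of $G$. Its components $S_J$ need not be, since $G$ does not preserve $P$. Their rate of change along orbits can nevertheless be computed exactly. For a function $u$ of $Z=(z_1,\dots,z_m)$, let $Du(Z)\in\fg$ denote the gradient of $A\mapsto u(AZ)$ at the identity.

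\begin{prop}[derivatives along orbits]\label{t:ward}\brk
For every $J$ and $Z$, the map $A\mapsto S_J(AZ)$ is continuously differentiable on $G$, and
\[
\sum_J\E|DS_J|^2\le C\pi\,\frac{m^2\log^2m}{w^2}.
\]
\end{prop}

\pf
Let $g_I(Z):=\E[S\,|\,z_I]$, defined pointwise by integrating out the other examples. Invariance gives $S(Az_I,z_{I^c})=S(z_I,A^{-1}z_{I^c})$. Thus $g_I(AZ)$ is obtained by holding $z_I$ fixed and integrating $S$ over the other examples, with their conditional densities replaced by
\[
p_{y,A}(x):=|\det A|\,e^{-V_y(Ax)}.
\]
The derivative of $p_{y,A}(x)$ with respect to $A$, in the direction $\xi A$, is $-\langle Q(Ax,y),\xi\rangle\,p_{y,A}(x)$. This is the image of a fixed integrable function under the isometry $f\mapsto|\det A|f(A\,\cdot)$ of $L^1$, so it is $L^1$-continuous in $A$. Hence $A\mapsto p_{y,A}$ is continuously differentiable as a map into $L^1$, and so is a tensor product of such maps. Since $S$ is bounded, $A\mapsto g_I(AZ)$ is continuously differentiable, with
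\[
Dg_I=-\sum_{i\notin I}\E[B_i\,|\,z_I],\qquad\text{where }B_i:=\E_i\big[S\cdot Q(z_i)\big].
\]

Take the alternating sum over $I\subset J$. An index $i\notin J$ contributes $-(B_i)_J$, and an index $i\in J$ contributes $(B_i)_{J\setminus i}$. Moreover $(B_i)_J=0$ for $i\in J$, because $B_i$ does not depend on $z_i$. Therefore
\[
DS_J=-\Big(\sum_{i=1}^mB_i\Big)_J+\sum_{i\in J}(B_i)_{J\setminus i}.
\]
The terms on the right are orthogonal, by Theorem~\ref{t:hoeffding} applied to each matrix entry. Summing over $J$,
\begin{equation}
\label{e:ward}
\sum_J\E|DS_J|^2=\E\Big|\sum_iB_i\Big|^2+\sum_i\E|B_i|^2\le2m^2\max_i\E|B_i|^2.
\end{equation}

Since $\E Q=0$, we have $B_i=-\E_i[\Delta_iQ(z_i)]$. Put $p=2+\log m$. H\"older's inequality, Proposition~\ref{t:data}(a) and $0\le\Delta_i\le1$ give
\[
|B_i|=\sup_{|\xi|=1}\E_i\big[\Delta_i\langle Q(z_i),\xi\rangle\big]
\le Cp\,(\Lambda_i/w)^{1-1/p}\le\frac{C\log m}{w}\,\Lambda_i^{1-1/p},
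\]
where the last step uses $w^{1/p}\le e$. Proposition~\ref{t:influence} with $r=2-2/p$ yields $\E|B_i|^2\le C\pi\log^2m/w^2$. Substitute this into \eqref{e:ward}.
$\blacksquare$

\subsection{The critical window}

When $J$ is small, orbits of $G$ are open around typical values of the inputs $x_J$. The derivative along an orbit then controls the ordinary gradient, with a gain of $\sqrt d$.

\begin{prop}[variance of the survival fraction]\label{t:window}\brk
With $\sigma$ as in \eqref{e:sigma},
\[
\Var S\le C\pi\,\frac{\sigma(m)^2}{w^2}+Ce^{-cd}.
\]
\end{prop}

\pf
We split $\Var S=\sum_{J\ne\emptyset}\|S_J\|^2$ at size $\ell:=\lfloor c_0d/(2\log4m)\rfloor$.

\emph{Large sets.} We have $\|S-\E_iS\|^2\le\E\Delta_i^2\le\E\Delta_i\le3\pi/w$. Since $w\le m$,
\begin{equation}
\label{e:large}
\sum_{|J|>\ell}\|S_J\|^2\le\frac1{\ell+1}\sum_i\|S-\E_iS\|^2\le C\pi\,\frac{m^2\log m}{d\,w^2}.
\end{equation}

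\emph{Gradients of small sets.} Let $1\le|J|\le\ell$, and write $s=s(z_J)$. If $s>0$, each $X^j$ has a left inverse $Y^j$. Any nearby matrix $\tilde X^j$ then equals $A^jX^j$, where $A^j=I+(\tilde X^j-X^j)Y^j$ is invertible. By Proposition~\ref{t:ward}, $S_J$ is therefore continuously differentiable in the inputs on $\{s>0\}$. By the chain rule the $j$th block of $DS_J$ is $(\nabla_{X^j}S_J)(X^j)^\top$, so
\[
|DS_J|\ge s\,|\nabla S_J|.
\]

To remove the region where $s$ is small, set $\tilde S_J:=\min\{1,(s/\rho-1)_+\}\cdot S_J$. This function is bounded and locally Lipschitz in the inputs. Let $\delta_0=Ce^{-c_0d}$ be the bound in Proposition~\ref{t:data}(b). Since $|S_J|\le2^{|J|}$,
\[
\|S_J-\tilde S_J\|^2\le4^{|J|}\delta_0
\qquad\text{and}\qquad
\E|\nabla\tilde S_J|^2\le\frac2{\rho^2}\Big(\E|DS_J|^2+4^{|J|}\delta_0\Big).
\]
Our choice of $\ell$ ensures that $\sum_{|J|\le\ell}4^{|J|}\le2(4m)^\ell\le2e^{c_0d/2}$. Summing over $1\le|J|\le\ell$ and using Proposition~\ref{t:ward},
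\begin{equation}
\label{e:grad}
\sum\|S_J-\tilde S_J\|^2\le Ce^{-cd},
\qquad
\sum\E|\nabla\tilde S_J|^2\le C\pi\,\frac{m^2\log^2m}{d\,w^2}+Ce^{-cd}.
\end{equation}

\emph{From gradients to norms.} Let the operator $\cL$ of Theorem~\ref{t:lsi}(c) act on $L^2(P)$ separately for each label. For a parameter $\lambda\ge c$, let $\Pi$ be its spectral projection onto $[0,\lambda)$, and let $\Pi_i$ be $\Pi$ acting on $z_i$. The spectral theorem gives $\|(1-\Pi_i)\tilde S_J\|^2\le\E|\nabla\tilde S_J|^2/\lambda$. Hence, for any $i\in J$,
\[
\|S_J\|^2\le\|\Pi_iS_J\|^2+2\|S_J-\tilde S_J\|^2+\frac2\lambda\,\E|\nabla\tilde S_J|^2.
\]
The projection $\Pi$ is self-adjoint and fixes constants. So $\Pi_i$ commutes with every $\E_j$, and hence with the orthogonal decomposition. It follows that
\[
\sum_{J\ni i}\|\Pi_iS_J\|^2=\|\Pi_i(S-\E_iS)\|^2=\|(1-\E_i)\Pi_i\Delta_i\|^2\le\|\Pi_i\Delta_i\|^2.
\]
Together with \eqref{e:grad}, this gives
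\begin{equation}
\label{e:small}
\sum_{1\le|J|\le\ell}\|S_J\|^2\le\sum_{i=1}^m\|\Pi_i\Delta_i\|^2+C\pi\,\frac{m^2\log^2m}{\lambda\,d\,w^2}+Ce^{-cd}.
\end{equation}

\emph{Choice of $\lambda$.} Each label has probability at least $1/K$. So the mean of $\Delta_i$ over $x_i\sim P_y$, with $y_i=y$ and the other examples fixed, is at most $K\Lambda_i/w$.

If $m<d^2$, take $\lambda=1/K$. By Theorem~\ref{t:lsi}(a), $\Pi$ is then conditional expectation given the label. Hence $\sum_i\|\Pi_i\Delta_i\|^2\le C\pi m/w^2$ by Proposition~\ref{t:influence}.

If $m\ge d^2$, take $t=\frac K2\log7$ and $\lambda=\frac{\log m}{8t}$. Under each $P_y$, Theorem~\ref{t:lsi}(c) gives
\[
\|\Pi f\|_2\le e^{\lambda t}\|e^{-t\cL}f\|_2\le m^{1/8}\|f\|_{8/7}.
\]
Using $0\le\Delta_i\le1$, $w\le m$ and Proposition~\ref{t:influence}, we obtain
\[
\sum_i\|\Pi_i\Delta_i\|^2\le m^{1/4}\sum_i\E(K\Lambda_i/w)^{7/4}\le C\pi\,\frac{m^{3/2}}{w^2}\le C\pi\,\frac{m^2}{d\,w^2}.
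\]
In either case, adding \eqref{e:large} and \eqref{e:small} proves the claim.
$\blacksquare$

\medskip
\emph{Each further window of width about $\sigma$ removes a constant fraction of what remains in the tails:}

\begin{thm}[sharp threshold]\label{t:main}\brk
Let $\cH$ be an invariant hereditary family, let $P$ be $K$-regular, and suppose that $\log k\le c_0d$ and $\mu<\infty$. Then
\[
\Pr\big[\,|N-\mu|\ge t\,\sigma(\mu)\big]\le Ce^{-ct}\qquad\text{for all }t\ge0,
\]
where $c$ and $C$ depend only on $K$. In particular, $N/\mu\to1$ in probability whenever $K$ is fixed, $\mu\to\infty$ and $\log\mu=o(d)$.
\end{thm}

\pf
Let $M$ be the least median of $N$. Markov's inequality and \eqref{e:submult} give $M/2\le\mu\le2M$. Take $m=3M$ and write $\sigma=\sigma(\mu)$, so that $\sigma(m)\le C\sigma$. Let $w=\lceil C_1\sigma\rceil$ for a sufficiently large constant $C_1$. By \eqref{e:varS} and Proposition~\ref{t:window},
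\[
\Pr[N\le a]\cdot\Pr[N\ge a+w]\le\tfrac14\Pr[a\le N<a+w]+\delta
\]
whenever $1\le a\le m-w$, where $\delta=Ce^{-cd}$. For such $a$ it follows that
\begin{align*}
\Pr[N\ge a+w]&\le\tfrac12\Pr[N\ge a]+2\delta&&\text{if }a\ge M,\\
\Pr[N\le a]&\le\tfrac12\Pr[N\le a+w]+2\delta&&\text{if }a+w\le M.
\end{align*}
Iterating outward from $M$ gives, for $0\le r\le2M$,
\begin{equation}
\label{e:tail}
\Pr[|N-M|\ge r]\le4\cdot2^{-r/w}+8\delta\le Ce^{-cr/\sigma}.
\end{equation}
The term $\delta$ is absorbed because $r/\sigma\le C\sqrt d$.

Next, $\Pr[N>3M]$ is at most $\frac18$ by \eqref{e:submult}, and at most $Ce^{-cM/\sigma}$ by \eqref{e:tail}. After decreasing $c$ it is therefore at most $e^{-cM/\sigma}$. Applying \eqref{e:submult} again gives $\Pr[N>3jM]\le e^{-cjM/\sigma}$ for all integers $j\ge1$. This extends the outer bound in \eqref{e:tail} to $r>2M$. Integrating it shows that $|\mu-M|\le C\sigma$, so $M$ may be replaced by $\mu$. The last assertion follows from \eqref{e:sigma}.
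$\blacksquare$

\begin{cor}[networks have a sharp capacity]\label{t:nets}\brk
Let $\cF$ be a binary class of the form \eqref{e:net} with VC-dimension $v<\infty$, where $\cG$ contains a nonconstant function and $\log k\le c_0d$. For standard Gaussian inputs and independent fair labels, $d<\mu\le2v+2$ and
\[
\Pr\left[\Big|\frac N\mu-1\Big|\ge t\cdot\frac{\log(2d)+\sqrt{\log v}}{\sqrt d}\right]\le Ce^{-ct}\qquad\text{for all }t\ge0,
\]
with absolute constants $c$ and $C$.
\end{cor}

\pf
The matrices $W_j$ can send $d$ generic inputs to arbitrary targets, so $N>d$ almost surely. The Sauer--Shelah lemma \cite{anthony} gives $\Pr[N>n]\le2^{-n}\sum_{i\le v}\binom ni$. Thus $N$ is stochastically dominated by the waiting time for $v+1$ heads, whose mean is $2v+2$. Apply Theorem~\ref{t:main}.
$\blacksquare$

\medskip
Networks of threshold, ReLU or logistic units have VC-dimension polynomial in their size \cite{anthony,karpinski}. Their threshold is therefore sharp whenever their size is $e^{o(d)}$.

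\begin{rem}
Theorem~\ref{t:main} is not limited to exact fitting. The samples that a class \eqref{e:net} fits with at most a given number of errors form an invariant hereditary family. So do the samples whose inputs it shatters.
\end{rem}

\subsection{Optimality}

Throughout this section $k=1$, inputs are standard Gaussian and labels are independent fair signs. For homogeneous halfspaces, Cover's formula gives $\mu=2d+1$ and $\Var N=2d$. The first line of \eqref{e:sigma} is then correct up to a factor $\log d$. The second line is attained up to a constant.

\begin{thm}[the window cannot be narrowed]\label{t:lower}\brk
There is an absolute constant $C$ with the following property. If $d\ge2$ and $C\log d\le L\le d/256$, then there are a class closed under invertible linear maps and an integer $n\in[e^L,e^{2L}]$ such that
\[
\Pr[N\le n]\ge0.4\qquad\text{and}\qquad\Pr\Big[N>\Big(1+\tfrac1{2000}\sqrt{L/d}\Big)n\Big]\ge0.5.
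\]
Consequently $n/2\le\mu\le2.5n$ and $\Var N\ge c\,\sigma(\mu)^2$.
\end{thm}

\pf
For a finite set $X\subset\R^d$, define the score of $x\in X$ as
\[
\sup\big\{t\ge0:\ tx\in\operatorname{conv}\big(\{0\}\cup(X\setminus\{x\})\big)\big\}.
\]
Let $\theta(X)$ be the largest score, with $\theta(\emptyset)=0$. It is nondecreasing in $X$ and unchanged by invertible linear maps. Let $\cF_\tau$ consist of the functions $f:\R^d\to\{\pm1\}$ for which $f^{-1}(-1)$ is finite and $\theta(f^{-1}(-1))\le\tau$. Write $\Theta_n$ for the value of $\theta$ on the negatively labeled inputs among the first $n$. Almost surely, $\cF_\tau$ fits $Z_n$ exactly when $\Theta_n\le\tau$.

\emph{Size of $\Theta_n$.} For each $n\in[e^L,e^{2L}]$, with probability at least $0.99$,
\begin{equation}
\label{e:typical}
\big||x_i|^2-d\big|\le8\sqrt{dL}\ \text{ for all }i\le n,
\qquad
\sqrt{\frac L{2d}}\le\Theta_n\le8\sqrt{\frac L{2d}}.
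\end{equation}
The first statement fails with probability at most $2ne^{-8L}$, by the chi-square tail bound. It implies $d/2\le|x_i|^2\le2d$. Except with probability $n^2e^{-8L}$, we also have $\langle x_i,x_j\rangle\le4\sqrt L\,|x_i|$ for all $i\ne j$. This gives the upper bound on $\Theta_n$.

For the lower bound we use the $\varepsilon$-net theorem \cite{hw}: with probability $0.999$, a sample of size $O(\frac d\beta\log\frac2\beta)$ meets every halfspace of measure at least $\beta$. When $C$ is large, each halfspace $\{\langle u,x\rangle\ge\sqrt L\}$ with $|u|=1$ has measure at least $\beta=e^{-2L/3}$, and $n/3$ exceeds the required sample size. With probability $0.999$ there are at least $n/3$ negative inputs besides the first. On these events their convex hull contains the ball of radius $\sqrt L$. The first negative input then has score at least $\sqrt{L/(2d)}$.

\emph{Spread of $\Theta_n$.} Put $\eta=1/(100\sqrt{dL})$. We claim that for every $\tau>0$,
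\begin{equation}
\label{e:spread}
\Pr[\Theta_n>e^\eta\tau]\ge0.9\,\big(\Pr[\Theta_n>\tau]-0.01\big).
\end{equation}
Let $E_i$ be the event that \eqref{e:typical} holds, $\Theta_n>\tau$, and $i$ is the first index attaining the largest score. On $E_i$, replace $x_i$ by $e^{-\eta}x_i$. This multiplies the score of $x_i$ by $e^\eta$ and increases no other score, so $i$ becomes the unique maximizer. The images of the events $E_i$ are therefore disjoint, and they lie in $\{\Theta_n>e^\eta\tau\}$. The substitution multiplies Gaussian measure by
\[
\exp\Big(-\eta d+\tfrac12(1-e^{-2\eta})|x_i|^2\Big)\ge\exp\big(-8\eta\sqrt{dL}-\eta^2d\big)\ge0.9,
\]
which proves \eqref{e:spread}.

\emph{Choice of $n$ and $\tau$.} Let $\tau(n)$ be the least median of $\Theta_n$, and put $\varepsilon=\eta L/20=\frac1{2000}\sqrt{L/d}$. Start from $\lceil e^L\rceil$ and iterate $n\mapsto n'=\lceil(1+\varepsilon)n\rceil$. Since $n'\le(1+2\varepsilon)n$, at least $L/(4\varepsilon)=5/\eta$ steps stay below $e^{2L}$. By \eqref{e:typical}, $\log\tau(n)$ increases by at most $\log8<5$ over these steps. Hence some step has $\tau(n')<e^\eta\tau(n)$.

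Take the class $\cF_\tau$ with $\tau=\tau(n')$. Then $\Pr[N>n']=\Pr[\Theta_{n'}\le\tau]\ge0.5$. Since $e^{-\eta}\tau<\tau(n)$, inequality \eqref{e:spread} gives
\[
\Pr[N\le n]=\Pr[\Theta_n>\tau]\ge0.9\cdot0.49\ge0.4.
\]
These two bounds imply $\mu\ge n/2$ and $\Var N\ge0.2\,\varepsilon^2n^2$. Finally, \eqref{e:submult} gives $\mu\le n/0.4$.
$\blacksquare$

\medskip
When $L$ is proportional to $d$, the window occupies a constant fraction of the capacity. The condition $\log\mu=o(d)$ in Theorem~\ref{t:main} is thus the weakest growth condition that guarantees sharpness.

\begin{rem}
Invariance under rotations alone is not enough. For the class of all functions that equal $+1$ outside a fixed ball centered at the origin, $N$ is geometric.
\end{rem}

\section{Discussion}

A network with an unconstrained first layer has no preferred coordinates. Any few linearly independent inputs are equivalent to any others, and they can look unusual only in comparison with the rest of the sample. Propositions~\ref{t:ward} and~\ref{t:window} show that this comparison cannot give a small group of examples much control over the failure time, unless the sample is exponentially large. Storage capacity is therefore well defined to leading order, for a reason shared by all such architectures.

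The argument does not locate the threshold. It neither confirms the replica predictions nor shows that $\mu/d$ converges for a fixed architecture. It does simplify both tasks, since a perfect fit with probability bounded away from zero at size $n$ now implies $\mu\ge n-O(\sigma(\mu))$, and likewise for failure.

Two questions remain. First, the window is optimal over all invariant classes, but a particular wide network may have a narrower one. Second, discrete weights and norm constraints break the symmetry, and discrete inputs break the smoothness that the proof relies on. It would be interesting to know whether approximate versions of these assumptions suffice.

\end{document}
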